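# Sharp Length Bounds for Intervals That Control the Bayes FCR for All Priors and All Selection Rules

Claude

*Autonomous unpublished manuscript*

**Summary.**
Zhao and Hwang (2010) showed that, for normal priors, empirical Bayes intervals of asymptotically Bayes length control the false coverage rate (FCR) in the limit under every selection rule. We ask what length is needed if level $q$ control is to hold for *all* priors. Our model has $p$ normal observations with i.i.d. means and known variances of bounded ratio. Where the true prior is diffuse and the observations are sparse, we find the optimal length with its exact constant.

Suppose, for example, that the variances equal one and the true prior is $N(\mu,\tau^2)$, with $\tau$ bounded away from zero. The Bayes length is then attainable if and only if $\tau=o(p/\log p)$. The optimal average half length is asymptotically $c_0(\tau\log p/p)^{1/3}$, with $c_0\approx1.904$, for $p/\log p\ll\tau\ll p\sqrt{\log p}$, and $\sqrt{\log\min(\tau,p^2)}$ for $\tau\gg p\sqrt{\log p}$. The lower bounds in these two ranges hold with probability at least $1-q-o(1)$. The same regimes occur among the top ranks under a fixed Cauchy prior.

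Keywords: Empirical Bayes; Lower Bound; Multiplicity; Selection.

## 1. Introduction

Benjamini and Yekutieli (2005) judge the intervals reported after selection by the FCR, the expected proportion that miss their parameters. When $R$ of $p$ normal means are selected and $R/p$ is small, their half length is about $\sqrt{2\log(p/R)}$ standard errors. Xu, Wang and Ramdas (2024) give a procedure of this kind that needs no knowledge of the selection rule.

If the means are drawn from a known prior, posterior statements need no correction for selection (Dawid, 1994; Yekutieli, 2012). Zhao and Hwang (2010), called Z-H below, therefore proposed to control the Bayes FCR over a class of priors. For the normal class they obtained asymptotic control at the Bayes length, whatever the rule. This paper asks how much of that gain survives when the class contains every prior.

Earlier nonparametric work addresses other guarantees. Armstrong, Kolesár and Plagborg-Møller (2022) control average coverage, including after selection into a specified range. Kim and Sen (2026) study marginal coverage. Woody, Padilla and Scott (2022) and Hoff and Tokdar (2025) work with a known rule, and Ignatiadis and Wager (2022) give confidence intervals for posterior functionals. The closest lower bound is that of Xie (2026), who shows that the error in posterior coverage at a fixed observation can vanish only logarithmically over Sobolev classes of priors. We know of no earlier lower bound on length for the criterion of Z-H over all priors.

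We find that the loss can be an unbounded factor, and that it depends on how many observations lie near the one in question. The data cannot exclude a prior with a few narrow troughs, and a selection rule may pick the observations that fell into them. Nearby observations are evidence against a trough, so they shorten the interval.

Section 2 constructs intervals that are valid for every $p$. Section 3 gives matching lower and upper bounds on length, and Section 4 applies them to normal and Cauchy priors.

Several of our tools are familiar. Bounding the length of honest intervals at one distribution follows Low (1997), and the second moment method for sparse mixtures follows Ingster (1997). Coincidence tests and their square root threshold are due to Paninski (2008) and his predecessors. Restricting a nuisance parameter by a preliminary test is in the spirit of Berger and Boos (1994) and Ignatiadis and Wager (2022).

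## 2. General Theorem on Intervals Valid for Every Prior

Let $X_i=\theta_i+\sigma_iZ_i$ for $i=1,\dots,p$. The $\theta_i$ are i.i.d. from a prior $G$, and the $Z_i$ are i.i.d. $N(0,1)$ and independent of them. The $\sigma_i$ are known and lie in $[\sigma_0,1]$ for a fixed $\sigma_0>0$. Fix $q\in(0,1)$, define $z$ by $P(|Z|>z)=q$, and put $L=\log p$.

A *family* consists of sets $CI_1,\dots,CI_p$ computed from $X=(X_1,\dots,X_p)$. Let $W_i$ be half the Lebesgue measure of $CI_i$, and let $\bar W$ be the average of the $W_i$. A selection rule uses $X$ to pick $R$ units, of which $V$ are not covered. The Bayes FCR is
$$FCR_G=E\,\frac VR\,I(R>0),$$
where the expectation is over both $\theta$ and $X$.

Call a family *$r$-valid* if $FCR_G\le q$ for every prior $G$ and every rule that selects either no unit or at least $r$ units. Here $1\le r\le p$. The case $r=1$ allows all rules, as in Theorem 3.1 of Z-H. Large $r$ corresponds to their Theorem 3.2.

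For $h>0$ define
$$c_{ij}(h)=\min_\theta\left[\frac{\{h^2-(\theta-X_i)^2\}_+}{\sigma_i^2}+\frac{(X_j-\theta)^2}{\sigma_j^2}\right],\qquad S_i(h)=\sum_{j=1}^pc_{ij}(h).\tag{1}$$
Informally, $S_i(h)/2$ is the log-likelihood lost by a trough just deep enough to push the posterior of $\theta_i$ out of $X_i\pm h$. With $T_{ij}=|X_j-X_i|$ and $\rho=\min(1,\sigma_j^2/\sigma_i^2)$, the minimum is
$$c_{ij}(h)=\begin{cases}\{h^2-T_{ij}^2/(1-\rho)\}/\sigma_i^2,&T_{ij}<(1-\rho)h,\\ (h-T_{ij})_+^2/\sigma_j^2,&\text{otherwise.}\end{cases}\tag{2}$$
It follows from (1) and (2) that $c_{ii}(h)=h^2/\sigma_i^2$, and that
$$(h-T_{ij})_+^2\le c_{ij}(h)\le(h-T_{ij})_+^2/\sigma_j^2,\qquad S_i(h)/h^2\text{ is nondecreasing in }h.\tag{3}$$

Put $\alpha=q/4$, $a_h=\log\{9h/(\alpha\sigma_0)\}$, $\omega_h(t)=e^{-(t-h)_+}$, and
$$N_i(h)=\sum_{j\ne i}\omega_h(T_{ij}),\qquad D_i(h)=\tfrac12S_i(h)-a_hN_i(h).$$
Define $b$ by $P(|Z|>b)=\alpha r/p$. Let $H_i(y)$ be the smaller of $b\sigma_i$ and the least integer $h\ge1$ with $D_i(h)\ge y$. Our basic intervals are
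$$CI_i=X_i\pm H_i(y_0),\qquad y_0=\log\{pb/(\alpha^2r)\}.\tag{4}$$

THEOREM 2.1. *For every $p$ and $r$, the family (4) is $r$-valid.*

All proofs are in the Appendix.

## 3. Optimal Length

We evaluate length at a true prior $G_0$, with probability $P_0$ and expectation $E_0$. The prior, the variances and $r$ may depend on $p$, and limits are taken as $p\to\infty$. Let $B$ be an interval of length $K$ and put $n=pG_0(B)$. We say that unit $i$ is in $B$ if $X_i\in B$.

**Condition (W).** For fixed $A,\gamma>0$, we have $\min(n,K)\ge p^\gamma$. On the interval of length $2K$ concentric with $B$, the prior $G_0$ has a positive density $g$ with $|(\log g)'|\le A/K$.

Let $m$ be the supremum of $pg$ over this longer interval. Then $m\asymp n/K$, the number of observations per unit length. Under (W), the Bayes interval of a unit in $B$ is asymptotically $X_i\pm z\sigma_i$. Put
$$\Lambda=\log\frac{\min(K,n^2)}{r^2}.$$
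When $\Lambda>0$, let $h_i$ be the unique solution of
$$S_i(h_i)=\Lambda.\tag{5}$$
For unit variances, (5) reads $\sum_j(h_i-|X_j-X_i|)_+^2=\Lambda$. Our main result says that $h_i$ is the optimal half length for almost all units in $B$.

THEOREM 3.1. *Assume (W), $m=o(L)$ and $\Lambda\ge\gamma L$. Fix $\eta\in(0,1)$.*

*(a) For every $r$-valid family, with $P_0$-probability at least $1-q-o(1)$, all but $\eta n$ of the units in $B$ have $W_i\ge(1-\eta)h_i$.*

*(b) For some $r$-valid family, with $P_0$-probability tending to one, all but $\eta n$ of the units in $B$ have $W_i\le(1+\eta)h_i$.*

*(c) The family (4) satisfies (b) with $h_i$ multiplied by $\{2\log(p/r)/\Lambda\}^{1/2}$.*

Part (a) covers arbitrary measurable sets, wherever they are centered. The family in (b) is tuned to $G_0$ and $B$, although it is valid for all priors. The family (4) needs no such tuning.

The solution of (5) has two explicit forms. Let $\kappa_{ij}=\sigma_j^{-2}$ if $\sigma_j\ge\sigma_i$, and $\kappa_{ij}=(2\sigma_i^2-\sigma_j^2)/\sigma_i^4$ otherwise. Under the assumptions of Theorem 3.1, given $X_i=x$ and uniformly in $i$ and $x\in B$,
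$$h_i=\{1+o_P(1)\}\times\begin{cases}\sigma_i\sqrt\Lambda,&m\sqrt L\to0,\\[4pt] \left\{\dfrac{3\Lambda}{2g(x)\sum_j\kappa_{ij}}\right\}^{1/3},&m\sqrt L\to\infty.\end{cases}\tag{6}$$

The next theorem locates the point at which the Bayes length is lost.

THEOREM 3.2. *Assume (W) and fix $\eta>0$.*

*(a) Suppose that $m/L\to\infty$ or that $\Lambda\le-\gamma L$. Then some $r$-valid family reports $X_i\pm(z+\eta)\sigma_i$ for all units in $B$, with $P_0$-probability tending to one.*

*(b) Suppose that $m\le C_0L$ and $\Lambda\ge\gamma L$. There is an $\eta_0>0$, depending only on $(q,\sigma_0,\gamma,C_0)$, with the following property. For every $r$-valid family, with $P_0$-probability at least $\eta_0-o(1)$, all but $\eta n$ of the units in $B$ have $W_i>(z+\eta_0)\sigma_i$.*

## 4. Application to Normal and Cauchy Priors

Let $G_0=N(\mu,\tau^2)$ and $M_i=\tau^2/(\tau^2+\sigma_i^2)$. The Bayes intervals have average half length $\bar W^B=zp^{-1}\sum_i\sqrt{M_i}\,\sigma_i$. Call a length $w_p$, possibly random, *attainable* if some $r$-valid family has $P_0\{\bar W\le(1+\eta)w_p\}\to1$ for every $\eta>0$. The family may depend on $G_0$.

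THEOREM 4.1. *Let $\tau=\tau_p$ be bounded away from zero, fix $\gamma>0$, and put $\Lambda=\log\{\min(\tau,p^2)/r^2\}$.*

*(a) $\bar W^B$ is attainable if $\tau L/p\to0$ or $\Lambda\le-\gamma L$. It is not attainable if $\limsup\tau L/p>0$ and $\Lambda\ge\gamma L$. For $r=1$, it is attainable if and only if $\tau L/p\to0$.*

*(b) Suppose that $\tau L/p\to\infty$ and $\Lambda\ge\gamma L$, and let $\bar h$ be the average of the solutions of (5). Then $\bar h$ is attainable, and every $r$-valid family satisfies*
$$\liminf_{p\to\infty}P_0\{\bar W\ge(1-\eta)\bar h\}\ge1-q\qquad\text{for every }\eta>0.$$
*The family (4) attains $\{2\log(p/r)/\Lambda\}^{1/2}\bar h$.*

*(c) If, in (b), all $\sigma_i=1$, then with $c_0=(3/2)^{5/6}(2\pi)^{1/6}$,*
$$\bar h=\{1+o_P(1)\}\times\begin{cases}c_0(\tau\Lambda/p)^{1/3},&\tau\ll p\sqrt L,\\ \sqrt\Lambda,&\tau\gg p\sqrt L.\end{cases}$$

For $r=1$, the untuned family (4) is thus asymptotically within a factor $\sqrt2$ of optimal throughout (b). If $\tau\ge p^2$, the optimum in (c) is $\sqrt{2\log(p/r)}$, the frequentist length. There the empirical Bayes criterion over all priors gains nothing to first order.

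The same regimes arise for a prior that does not change with $p$.

**Example.** Let $G_0$ be standard Cauchy, with $\sigma_i=1$ and $r=1$. Condition (W) holds for $B=[K,2K]$ when $K$ and $p/K$ both exceed a fixed positive power of $p$. A unit at $x\in B$ has rank $k\sim p/(\pi x)$ from the top. Hence $pg(x)\sim\pi k^2/p$ and $\Lambda=\log\min(p/k,k^2)+O(1)$. Theorems 3.1 and 3.2, with (6), give the following optimal half lengths for almost all units in $B$.

| Rank $k$ | Optimal half length |
|---|---|
| $p^\gamma\le k\le p^{1/3}$ | $\sqrt{2\log k}$ |
| $p^{1/3}\le k\ll p^{1/2}L^{-1/4}$ | $\sqrt{\log(p/k)}$ |
| $p^{1/2}L^{-1/4}\ll k\ll(pL)^{1/2}$ | $\{3pL/(4\pi k^2)\}^{1/3}$ |
| $(pL)^{1/2}\ll k\le p^{1-\gamma}$ | at most $z+o(1)$ |

The Bayes half length tends to $z$ in every row. Over these ranks, the cost of not knowing the prior peaks near rank $p^{1/3}$.

## 5. Conclusion

On a diffuse stretch of the prior, the guarantee of Z-H extends to all priors at no first order cost when there are many more than $\log p$ observations per standard error. When there are many fewer and all rules are allowed, the optimal half length diverges and is given by (5).

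At $m\asymp\log p$ we show only that the optimal half length is bounded (Lemma A.1) and exceeds the Bayes value. We do not find its limit. Also, the lower bounds use selection rules matched to the prior, so they do not apply to a single rule declared in advance.

## Appendix: Proofs

Positive constants $c,C$ may depend on fixed quantities such as $q,\sigma_0,\gamma$ and $A$. Except in the first proof, $p$ is large, so that $b\le2\sqrt L$ and $y_0\le2L$. For the finitely many remaining $p$, every construction is replaced by (4). We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $\phi=\phi_1$.

**Proof of Theorem 2.1.** Fix $G$. For $h\ge1$, let $\mathcal B_i(h)$ be the set of $x$ with $P(|\theta_i-x|>h\mid X_i=x)>\alpha$. We first prove that, for any Borel set $U$ and any $y$,
$$P\{X_i\in U\cap\mathcal B_i(h),\ D_i(h)\ge y\}\le\alpha^{-1}e^{-y+h^2/2\sigma_i^2}\,P(X_i\in U,\ |X_i-\theta_i|>h).\tag{A1}$$

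Condition on $X_i=x\in\mathcal B_i(h)$ and translate so that $x=0$. Put $\Omega=\int\omega_h(|\theta|)\,dG$. For $|\theta|>h$ we have $(\theta^2-h^2)/2\sigma_i^2\ge|\theta|-h$. The definition of $\mathcal B_i(h)$ therefore gives
$$\alpha\int_{|\theta|\le h}e^{(h^2-\theta^2)/2\sigma_i^2}\,dG\le\int_{|\theta|>h}e^{(h^2-\theta^2)/2\sigma_i^2}\,dG\le\Omega.$$

Let $j\ne i$ and $|X_j|\le h$, and consider $\exp\{c_{ij}(h)/2-(X_j-\theta)^2/2\sigma_j^2\}$. If $|\theta|\le h$, this is at most $e^{(h^2-\theta^2)/2\sigma_i^2}$ by (1). If $|\theta|>h$, then $|X_j-\theta|\ge(h-|X_j|)+(|\theta|-h)$, so by (3) it is at most $e^{-(|\theta|-h)^2/2}\le\sqrt e\,\omega_h(|\theta|)$. Integrating over $X_j$ and $\theta$,
$$E\,e^{c_{ij}(h)/2-a_h}I(T_{ij}\le h)\le e^{-a_h}\frac h{\sigma_0}\left(\frac1\alpha+\sqrt e\right)\Omega\le\frac\Omega6.$$
Also $E\omega_h(T_{ij})\ge\Omega\,Ee^{-|Z|}\ge\Omega/3$.

Since $a_h\ge1$ and $c_{ij}(h)=0$ for $T_{ij}>h$,
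$$e^{c_{ij}(h)/2-a_h\omega_h(T_{ij})}\le e^{c_{ij}(h)/2-a_h}I(T_{ij}\le h)+1-\tfrac12\omega_h(T_{ij}).$$
The right side has mean at most one. By independence over $j$, $E(e^{D_i(h)}\mid X_i=x)\le e^{h^2/2\sigma_i^2}$. Markov's inequality now gives (A1), because
$$\alpha P\{X_i\in U\cap\mathcal B_i(h)\}\le P(X_i\in U,\ |X_i-\theta_i|>h).$$

Call $i$ *exceptional* if $X_i\in\mathcal B_i(h)$ and $D_i(h)\ge y_0$ for some integer $h\in[1,b]$. Apply (A1) with $U=\mathbb R$ and use $P(|Z|>t)\le e^{-t^2/2}$. The expected number of exceptional units is at most $pbe^{-y_0}/\alpha=\alpha r$. The expected number with $|Z_i|>b$ is also $\alpha r$. As $R\ge r$ whenever $R>0$, each group contributes at most $\alpha$ to the FCR.

Any other miss belongs to a nonexceptional unit with $H_i(y_0)<b\sigma_i$. Such a unit has posterior noncoverage at most $\alpha$. Conditioning on $X$, as in Theorem 2.1 of Z-H, bounds the contribution of these units by $\alpha$. Hence $FCR_G\le3\alpha<q$. ∎

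The remaining proofs need the sizes of $h_i$ and $H_i$.

LEMMA A.1. *Suppose that every $X_j$ has density between $cm_x/p$ and $Cm_x/p$ on $[x-2L,x+2L]$. Then, given $X_i=x$, we have $EN_i(h)\le Cm_xh+1$ for $1\le h\le L$. The second moments of $H_i(y_0)$, and of $h_i$ when $0<\Lambda\le2L$, are at most $C\min\{L,\,1+(L/m_x)^{2/3}\}$.*

Proof. The first bound follows by integration, since points outside $[x-2L,x+2L]$ contribute at most $pe^{-L}=1$. Both $H_i(y_0)$ and $h_i$ are at most $2\sqrt L$.

Put $k=(L/m_x)^{1/3}$, and take an integer $h$ with $C_1(1+k)\le h\le2\sqrt L$, where $C_1$ is large. Then $m_xh\ge(h/k)^3/4\ge1$. By Chernoff's bounds, except with probability $2e^{-c(h/k)^3}$, at least $cm_xh$ units have $T_{ij}\le h/2$, and $N_i(h)\le Cm_xh$. In that case
$$D_i(h)\ge cm_xh^3-Ca_hm_xh\ge2L,$$
so that $H_i(y_0)$ and $h_i$ are at most $h$. Summing this tail bound completes the proof. ∎

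Under (W), $G_0*\phi_\sigma(x)=\{1+o(1)\}g(x)$ uniformly for $\sigma\in[\sigma_0,1]$ and $x$ within $K/4$ of $B$. Indeed, mass outside the doubled interval contributes at most $Ce^{-K^2/32}$, while $g\ge c/(pK)$. So Lemma A.1 applies to every $x\in B$ with $m_x=m$.

Under the assumptions of Theorem 3.1, put
$$h_*=\min\{L^{1/2},(L/m)^{1/3}\},\qquad h_+=\min(h_*^{5/4},\,2L^{1/2}).$$
Then $h_*\to\infty$, $mh_*^3\le L$, and $h_++mh_+^2\le3Lh_*^{-1/2}$. For $0<t\le1$, (3) gives $E_0\{S_i(th_*)\mid X_i=x\}\le Ct^2L$. Hence
$$P_0(h_i\le th_*\mid X_i=x)\le Ct^2,\qquad x\in B.\tag{A2}$$

Call a unit in $B$ *typical* if
$$h_*^{1/2}\le h_i\le h_*^{9/8}\qquad\text{and}\qquad h_+\{1+N_i(h_+)\}\le Lh_*^{-1/4}.\tag{A3}$$
By Lemma A.1, (A2) and Markov's inequality, only $o_P(n)$ units in $B$ are not typical. A typical unit has $h_i\le h_+$.

**Proof of (6).** If $m\sqrt L\to0$, then with probability tending to one no other observation lies within $2\sqrt L$ of $x$. In that event $h_i=\sigma_i\sqrt\Lambda$.

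Suppose that $m\sqrt L\to\infty$, and take a nonrandom $h\asymp h_*$. Then $c_{ii}(h)=o(L)$. The integral of (2) with respect to $X_j$ over the line is $2h^3\kappa_{ij}/3$. So $S_i(h)$ has conditional mean
$$\{1+o(1)\}\tfrac23h^3g(x)\sum_j\kappa_{ij}\asymp L$$
and conditional variance $O(mh^5)=o(L^2)$. Chebyshev's inequality and the monotonicity of $S_i$ give (6). ∎

**Proof of Theorem 3.1(a).** We first construct a random prior that the data cannot distinguish from $G_0$. The construction needs only (W), $m=O(L)$ and $\Lambda\ge\gamma L$. Its parameters are fixed numbers $\delta>0$, $\beta\in(0,1)$ and $\lambda\in(0,1]$, and a number $t_+\in[1,2\sqrt L]$.

Cut $B$ into blocks of equal length $w\in[L,2L]$. The *core* of a block consists of its points at distance at least $L^{3/4}$ from both ends. Only $o_P(n)$ units in $B$ lie outside the cores. Let $G_I$ be $G_0$ conditioned on the block $I$. Its density is $\{1+o(1)\}/w$ uniformly.

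A random perturbation $\xi=(\zeta,t,s,\vartheta)$ of $I$ is drawn as follows. Take $\zeta$, $t$ and $s$ independent and uniform on, respectively, the core, the integers in $[1,t_+]$, and $[\sigma_0,2]$. Put
$$\Psi(\theta)=\{t^2-(\theta-\zeta)^2\}_+/2s^2,\qquad\psi=\lambda(1-e^{-\Psi}).$$
Draw $\vartheta$ from the law proportional to $\psi\,dG_I$, and move the mass $\psi\,dG_I$ to that point:
$$G_I^\xi=(1-\psi)G_I+\Big(\int\psi\,dG_I\Big)\delta_\vartheta.$$
This is a probability measure on $I$, and $E_\xi G_I^\xi=G_I$.

The *label* of unit $j$ is the block containing $\theta_j$, or 0 if there is none. For a unit with label $I$, let $u_j$ be the ratio of $G_I^\xi*\phi_{\sigma_j}$ to $G_I*\phi_{\sigma_j}$ at $X_j$. Let $\mathcal L_I(\xi)$ be the product of these ratios, and put $\bar{\mathcal L}_I=E_\xi\mathcal L_I(\xi)$.

Suppose that $X_i$ is in the core of $I$. Say that $\xi$ *exposes* $i$ if the posterior formed from $G_I^\xi$ and $X_i$ has mass at least $\beta$ outside $CI_i$. Call $i$ *vulnerable* if
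$$P_\xi\{\xi\text{ exposes }i,\ \ \mathcal L_I(\xi)\ge p^{2\delta}e^{-\Lambda/2}\}\ge L^{-5}.$$
This is a property of $X$ and the labels.

LEMMA A.2. *There is a constant $C_*$, depending only on $\sigma_0$, such that if $C_*\lambda^2mt_+^2\le\delta L$, then for every $r$-valid family and every fixed $\eta>0$,*
$$P_0(\text{at least }\eta n\text{ units are vulnerable})\le q/\beta+o(1).$$

Proof. Perturb the blocks independently, each with probability $\epsilon=p^{-\delta}\min(1,\sqrt K/n)$, and keep their total masses. Let $Q$ be the joint law of the perturbations, $\theta$ and $X$. The labels have the same law under $Q$ and $P_0$, and are independent of the perturbations. Given the labels, the likelihood ratio of $X$ is $\prod_I(1-\epsilon+\epsilon\bar{\mathcal L}_I)$.

*The perturbations cannot be detected.* We have $\int\psi\,dG_I\le C\lambda t_+/w$. Since $[\vartheta-1,\vartheta+1]\subset I$, Jensen's inequality gives $G_I*\phi_{\sigma_j}(x)\ge c\,\phi_{\sigma_j}(x-\vartheta)/w$ for all $x$. Thus $|u_j-1|\le C\lambda t_+$. Given the label, also $E_0|u_j-1|\le C\lambda t_+/w$. Therefore
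$$E_0u_j^2\le1+d,\qquad d=C_*\lambda^2t_+^2/w=O(1).$$

The number $k$ of units with label $I$ is binomial with mean at most $mw$. If $k\le1$, then $\bar{\mathcal L}_I=1$, because $E_\xi G_I^\xi=G_I$. By Jensen's inequality,
$$E_0(\bar{\mathcal L}_I-1)^2\le E\binom k2(1+d)^k\le Cm^2w^2e^{mwd}\le Cm^2w^2p^\delta.$$
Summing over the $K/w$ blocks,
$$\sum_I\epsilon^2E_0(\bar{\mathcal L}_I-1)^2\le C\epsilon^2(n^2/K)Lp^\delta\le CLp^{-\delta}.$$
So the chi-square divergence given the labels tends to zero in probability. The laws of $(X,\text{labels})$ under $Q$ and $P_0$ are therefore $o(1)$ apart in total variation.

*Vulnerable units produce exposed units.* The following three events have probability tending to one under both laws.

- Every factor $1-\epsilon+\epsilon\bar{\mathcal L}_I$ is at most 2. This follows from the last display and Chebyshev's inequality.
- No block contains more than $L^3$ observations. The block counts have means $O(L^2)$ that sum to at most $p$, so this fails with probability at most $p(CL^2)^{k-1}/k!$, where $k=\lceil L^3\rceil$.
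- Every observation in a core has the label of that block. This holds when $\max_j|Z_j|<L^{3/4}$.

Fix $X$ and labels for which these events hold and at least $\eta n$ units are vulnerable. Under $Q$, the blocks are conditionally independent. Block $I$ is perturbed by some $\xi\in\Xi$ with conditional probability
$$\epsilon\,E_\xi\{\mathcal L_I(\xi)I(\xi\in\Xi)\}\big/(1-\epsilon+\epsilon\bar{\mathcal L}_I).$$
The number of blocks whose perturbation exposes a unit is thus a sum of independent indicators. Its mean is at least
$$\frac{\eta n}{L^3}\cdot\frac\epsilon2\,L^{-5}p^{2\delta}e^{-\Lambda/2}=\frac\eta2L^{-8}p^\delta r.$$
By Chebyshev's inequality, at least $r$ units are exposed with conditional probability $1-o(1)$.

*The selection rule.* For each realized prior, select the first $r$ exposed units if there are that many, and otherwise select none. With the prior fixed, this rule depends only on $X$, so its FCR is at most $q$. Now average over the prior, conditioning on $X$, the labels and the perturbations. On the third event, each selected interval misses with conditional probability at least $\beta$. Hence
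$$q\ge\beta\{P_0(\text{at least }\eta n\text{ units are vulnerable})-o(1)\}.\qquad∎$$

We need a few estimates to apply the lemma. Let $X_i$ be in the core of $I$, and prescribe a value of $t$. Call $\xi$ *matched* to $i$ if it has this $t$, and $|\zeta-X_i|\le L^{-1}$ and $0\le s-\sigma_i\le L^{-2}$. This has probability at least $cL^{-9/2}$. For a matched $\xi$, uniformly in $\theta$,
$$\Psi(\theta)=\{t^2-(\theta-X_i)^2\}_+/2\sigma_i^2+o(1).\tag{A4}$$

For $j$ with label $I$, let $\Pi_j$ be the posterior formed from $G_I$ and $X_j$. Dropping the atom gives
$$u_j\ge\int(1-\psi)\,d\Pi_j.\tag{A5}$$
If $X_j\in I$, the density of $\Pi_j$ on $I$ lies between $\frac12\phi_{\sigma_j}(X_j-\theta)$ and $3\phi_{\sigma_j}(X_j-\theta)$.

If $X_j\notin I$, the monotone likelihood ratio property lets us compare with an observation at the nearer end of $I$. The support of $\psi$ is at least $L^{3/4}/2$ from that end, so $\int\psi\,d\Pi_j\le e^{-cL^{3/2}}$. All such units together contribute a factor of at least $1-o(1)$ to $\mathcal L_I(\xi)$.

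Now take $\lambda=1$, $t_+=h_+$, $\delta=\eta\gamma/20$, and any $\beta<1$. The lemma applies because $mh_+^2=o(L)$. Let $i$ be a typical unit in a core with $W_i<(1-\eta)h_i$. We show that $i$ is vulnerable, using matched perturbations with $t=\lfloor(1-\eta/3)h_i\rfloor$.

The points within $(1-2\eta/3)h_i$ of $X_i$ and outside $CI_i$ have measure at least $2\eta h_i/3$, and $\psi\to1$ uniformly on them. So $\vartheta$ is such a point with conditional probability at least $\eta/4$. Up to a common factor, the atom then has posterior weight at least
$$ct\exp\{-(1-2\eta/3)^2h_i^2/2\sigma_i^2\}.$$
By (A4), the rest of $G_I^\xi$ has weight at most $Ct\exp(-t^2/2\sigma_i^2)$. Since $h_i\ge h_*^{1/2}\to\infty$, the atom carries posterior mass $1-o(1)$, and $\xi$ exposes $i$.

It remains to bound $\mathcal L_I(\xi)$. If $T_{ij}<t$, the minimizer defining $c_{ij}(t)$ lies within $t$ of $X_i$. Within distance one of it, the bracket in (1) changes by at most $Ct$. Integrating over this neighborhood in (A5) gives
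$$\log u_j\ge-c_{ij}(t)/2-Ct.$$
If $T_{ij}\ge t$ and $X_j\in I$, then $\Psi(\theta)\le Ct\{|\theta-X_j|+1-(T_{ij}-t)\}_+$. Jensen's inequality gives
$$\log u_j\ge-\int\Psi\,d\Pi_j\ge-Ct\,\omega_t(T_{ij}).$$
Adding these bounds and using (3) and (A3),
$$\log\mathcal L_I(\xi)\ge-\tfrac12S_i(t)-Ct\{1+N_i(t)\}\ge-\tfrac12(1-\eta/3)^2\Lambda-o(L)\ge-\tfrac12\Lambda+2\delta L.$$

So $i$ is vulnerable. Only $o_P(n)$ units in $B$ are atypical or outside the cores. Apply Lemma A.2 with $\eta/2$, and let $\beta\uparrow1$. ∎

**Proof of Theorem 3.1(b) and (c).** We build a preliminary test. Add independent $N(0,1-\sigma_j^2)$ noise to each $X_j$. This gives i.i.d. variables $Y_j$ with density $f=G*\phi$, or $f_0$ under $G_0$. A test based on $Y$ becomes a function of $X$ if we accept when its conditional acceptance probability is at least $1/2$. Doing so at most doubles each error probability.

Divide the line into cells of length $\ell$. Let $v_k$ and $v_k^0$ be the probabilities of cell $k$ under $f$ and $f_0$.

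LEMMA A.3. *Let $G,G_0,x,\theta^*$ and $\ell\to0$ depend on $p$. Suppose that $E_0(e^{t(\theta-\theta^*)}\mid Y=x)\to e^{Mt^2/2}$ uniformly for $|t|\le1$. Suppose also that $v_k/v_k^0\to1$ uniformly over the cells in $[x-1,x+1]$. Then, under $G$, the law of $\theta-\theta^*$ given $Y=x$ converges to $N(0,M)$.*

Proof. Expanding the normal density gives
$$\frac{f(x)}{f_0(x)}E_G(e^{t(\theta-\theta^*)}\mid Y=x)=\frac{f(x+t)}{f_0(x+t)}E_0(e^{t(\theta-\theta^*)}\mid Y=x).$$
Each cell has a point at which $f/f_0=v_k/v_k^0$. So the left side equals $e^{Mt^2/2}+o(1)$ on a set of $t$ that becomes dense in $(-1,1)$. It is convex in $t$, and hence converges throughout $(-1,1)$. Taking $t=0$ shows that $f(x)/f_0(x)\to1$. Convergence of moment generating functions on an open interval about zero implies convergence in law (Curtiss, 1942). ∎

Under (W), the first hypothesis holds for $x\in B$ with $\theta^*=x$ and $M=1$. The posterior given $X_i=x$ is the posterior given $Y=x$, reweighted by the bounded continuous function
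$$\exp\{-(\sigma_i^{-2}-1)(\theta-\theta^*)^2/2\}.\tag{A6}$$
So the cell condition makes the posterior of $(\theta_i-x)/\sigma_i$ converge to $N(0,1)$. Since the sequences are arbitrary, the convergence is uniform in $G$, $x$ and $i$.

LEMMA A.4. *Under (W), there are a sequence $\epsilon_p\to0$ and a test that accepts with $P_0$-probability tending to one, such that every prior $G$ satisfies (i) or (ii).*

*(i) The test accepts with probability at most $\epsilon_p$.*

*(ii) There is a set $U\subset B$ with the following two properties for all $i$. For $x\in B\setminus U$, the law of $(\theta_i-x)/\sigma_i$ given $X_i=x$ is within Kolmogorov distance $\epsilon_p$ of $N(0,1)$. For $0\le h\le2\sqrt L$,*
$$p\,P(X_i\in U,\ |X_i-\theta_i|\ge h)\le L^7\min(\sqrt K,n)\,e^{-h^2/2\sigma_i^2}.\tag{A7}$$

*If $m/L\to\infty$, the test can be chosen so that $U$ is empty.*

Proof. Let $U^t$ denote the $t$-neighborhood of $U$. The probability in (A7) is at most $G(U^L)e^{-h^2/2\sigma_i^2}+e^{-L^2/2}$, and $G(U^L)\le2P(Y\in U^{L+1})$. So (A7) follows from
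$$p\,P(Y\in U^{L+1})\le L^6\min(\sqrt K,n).\tag{A8}$$

*The case $K>n^2$.* Take $U=B$, and accept if at most $nL$ of the $Y_j$ lie in $B^{L+1}$. Under $G_0$ this count has mean $O(n)$. If its mean under $G$ exceeds $2nL$, Chebyshev's inequality gives (i). Otherwise (A8) holds.

*The case $K\le n^2$.* Take $\ell=1/L$ and use the cells meeting $B^{L+1}$. There are $\{1+o(1)\}KL$ of them, each with $v_k^0\asymp a:=n/(pKL)$. Let $e_j$ be the vector of cell indicators of $Y_j$. With the Euclidean norm, put
$$\hat\Delta=\frac1{p(p-1)}\sum_{i\ne j}\langle e_i-v^0,e_j-v^0\rangle,\qquad\Delta=\|v-v^0\|^2,\qquad\Delta_0=\frac{L\|v^0\|}p\asymp\frac{aL^{3/2}\sqrt K}p.$$
Accept if $\hat\Delta\le\Delta_0$.

We have $E\hat\Delta=\Delta$. The covariance matrix $\Sigma$ of $e_j$ satisfies $\Sigma\preceq\mathrm{diag}(v)$, so
$$\mathrm{Var}\,\hat\Delta=\frac4p(v-v^0)'\Sigma(v-v^0)+\frac{2\,\mathrm{tr}\,\Sigma^2}{p(p-1)}\le\frac{4\|v\|\Delta}p+\frac{4\|v\|^2}{p^2}.$$
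Under $G_0$, the test rejects with probability at most $4/L^2$. If $\Delta>2\Delta_0$, it accepts with probability at most $16(\nu+\nu^2)$, where
$$\nu=\frac{\|v\|}{p\Delta}\le\frac1L+\frac1{\sqrt{Lp\|v^0\|}}=O(L^{-1/4}).$$
Here we used $\|v\|\le\|v^0\|+\sqrt\Delta$ and $p\|v^0\|\asymp n/\sqrt{KL}\ge L^{-1/2}$. This gives (i).

If $\Delta\le2\Delta_0$, at most $2L^2\Delta_0/a^2$ cells have $|v_k-v_k^0|>a/L$. Let $U$ consist of the points of $B$ within distance one of those cells. Lemma A.3 applies on $B\setminus U$. The set $U^{L+1}$ is covered by $J\le CL^4\Delta_0/a^2$ cells. By the Cauchy–Schwarz inequality,
$$P(Y\in U^{L+1})\le CaJ+\sqrt{2J\Delta_0}\le CL^4\Delta_0/a\le CL^{11/2}\sqrt K/p.$$
This proves (A8).

*The case $m/L\to\infty$.* Choose $\ell\to0$ with $\ell^3m/L\to\infty$. Accept if every cell meeting $B^1$ has its count within $(1\pm\ell)pv_k^0$. There are at most $p$ such cells, and $\min_k\ell^2pv_k^0/L\to\infty$. Chernoff's bound shows that the test accepts with $P_0$-probability tending to one. If some cell has $|v_k/v_k^0-1|>2\ell$, Chebyshev's inequality for that cell gives (i). Otherwise Lemma A.3 applies throughout $B$. ∎

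To construct the family in (b), define $h_0$ by $P(|Z|>h_0)=\alpha/2$, and put
$$y_1=\min\{y_0,\ \Lambda/2+\log(L^7b/\alpha^2)\}.$$
If the test accepts and $X_i\in B$, report $X_i\pm\max\{h_0,H_i(y_1)\}$. Otherwise report (4). In all cases $W_i\le h_0+H_i(y_0)$.

*Validity.* Under (i), the FCR is at most $3\alpha+\epsilon_p\le q$. Under (ii), the modified intervals with $X_i\in B\setminus U$ have posterior noncoverage at most $\alpha/2+2\epsilon_p\le\alpha$. Add to the exceptional units those with $X_i\in U\cap\mathcal B_i(h)$ and $D_i(h)\ge y_1$ for some integer $h\in[1,b]$. If $y_1=y_0$, none is added. Otherwise (A1) and (A7) bound the expected number added by
$$bL^7\min(\sqrt K,n)\,e^{-y_1}/\alpha=\alpha r.$$
The argument for Theorem 2.1 now gives $FCR_G\le4\alpha=q$.

*Length.* Let $y$ be $y_1$ or $y_0$, and put $F=(2y/\Lambda)^{1/2}$, so that $1\le F\le C$. For a typical unit, take $h=\lceil(1+\eta/2)Fh_i\rceil$. If $h>b$, then $H_i(y)<h$. Otherwise $h\le h_+$, and (3) and (A3) give
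$$D_i(h)\ge(1+\eta/2)^2y-o(L)\ge y.$$
So $H_i(y)\le h$ in either case. Finally, $F\to1$ for $y=y_1$, and $F\sim\{2\log(p/r)/\Lambda\}^{1/2}$ for $y=y_0$. Since $h_i\to\infty$ for typical units, (b) and (c) follow. ∎

**Proof of Theorem 3.2.** (a) Choose $q'>0$ with $P(|Z|>z+\eta)+q'<q$. If the test of Lemma A.4 accepts and $X_i\in B$, report $X_i\pm(z+\eta)\sigma_i$. Otherwise report (4) at level $q'$.

Misses by intervals of the second kind contribute at most $q'$ to the FCR. Those of the first kind contribute at most $\epsilon_p$ under (i). Under (ii), by (A7) with $h=0$, they contribute at most
$$P(|Z|>z+\eta)+2\epsilon_p+L^7e^{\Lambda/2}.$$
The last term tends to zero if $\Lambda\le-\gamma L$, and is absent if $U$ is empty.

(b) We apply Lemma A.2 with $\delta=\gamma/8$. Fix an integer $t=t_+$ so large that $t\phi(z+2)\ge3$, and that every matched $\xi$ has $\int(1-e^{-\Psi})\,d\theta\ge t$ and $1-e^{-\Psi}\ge1/2$ on $X_i\pm(z+2)$.

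The densities of the $X_j$ near $B$ are at most $2C_0L/p$. By Chernoff's bound, with probability tending to one, all units in $B$ have $1+N_i(t)\le C_1L$, where $C_1$ depends only on $t$ and $C_0$. For $\lambda\le1/2$ and matched $\xi$, (A5) gives $\log u_j\ge-C\lambda\,\omega_t(T_{ij})$ when $X_j\in I$, with an absolute constant $C$. Choose $\lambda$ so small that $C_*\lambda^2C_0t^2\le\delta$ and $CC_1\lambda\le\gamma/5$. Then the lemma applies, and
$$\log\mathcal L_I(\xi)\ge-\gamma L/4\ge-\Lambda/2+2\delta L.$$

Define $\beta>q$ by $1-\beta=(1-q)(1+\lambda/2)/(1+\lambda)$, and put $\eta_0=\min\{\lambda(1-q)/2,\ 1-q/\beta\}$. Let $X_i$ be in a core, with $W_i\le(z+\eta_0)\sigma_i$. With conditional probability bounded away from zero, $\vartheta$ falls in $X_i\pm(z+2)\sigma_i$ and outside $CI_i$.

For such a $\vartheta$, consider the unnormalized posterior $w\,\phi_{\sigma_i}(X_i-\theta)\,dG_I^\xi(\theta)$. It gives $CI_i$ mass at most $1-q+\eta_0$. Its total mass is at least
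$$1-\lambda+\lambda t\phi(z+2)-o(1)\ge1+\lambda.$$
So $\xi$ exposes $i$, and $i$ is vulnerable. Lemma A.2 with $\eta/2$ completes the proof. ∎

**Proof of Theorem 4.1.** Take $\mu=0$. Suppose first that $\tau\ge\sqrt p$. For any fixed $A'$, the interval $B=[-A'\tau,A'\tau]$ satisfies (W), with $n\asymp p$ and $m=p\phi(0)/\tau$. Its $\Lambda$ differs from that of the theorem by $O(1)$. When $\Lambda\ge\gamma L$, this changes $h_i$ by a factor $1+o(1)$, by (3).

Lemma A.1 applies with $m_x=p\phi(x/\tau)/\tau$ for $|x|\le\tau L$. Larger $|x|$ has probability at most $e^{-cL^2}$. Since $\int\phi^{1/3}<\infty$, the second moments of $H_i(y_0)$, and of $h_i$ when it is defined, are at most $C(1+h_*^2)$. Here $h_*=\min\{L^{1/2},(L/m)^{1/3}\}$, and $C$ does not depend on $A'$. By the Cauchy–Schwarz inequality:

(A9) Any $\varepsilon p$ units contribute at most $\sqrt\varepsilon\,O_P(1+h_*)$ to the average of the $H_i(y_0)$ or of the $h_i$, where the $O_P$ term does not depend on $\varepsilon$ or on the units.

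The proportion of units outside $B$ tends to $P(|Z|>A')$, which can be made arbitrarily small.

(b) By (A2), applied with $A'=1$, the ratio $\bar h/h_*$ is bounded away from zero in probability. Apply Theorem 3.1 with a small $\eta$ and a large $A'$, and use (A9) for the remaining units. This gives the lower bound and the claim about (4). For each $\varepsilon>0$, it also gives an $r$-valid family with $\limsup P_0\{\bar W>(1+\varepsilon)\bar h\}\le\varepsilon$. Letting $\varepsilon\to0$ slowly with $p$ shows that $\bar h$ is attainable.

(c) By (6) and (A9), we may replace each $h_i$ by $\sqrt\Lambda$ when $\tau\gg p\sqrt L$, and by $[3\tau\Lambda/\{2p\phi(X_i/\tau)\}]^{1/3}$ when $\tau\ll p\sqrt L$. In the latter case the law of large numbers gives the constant $(3/2)^{1/3}\int\phi^{2/3}=c_0$.

(a) For the negative statements, pass to a subsequence with $\tau\ge cp/L$. Along it $m\le C_0L$, and $\Lambda\ge L/2$ if $r=1$. Theorem 3.2(b) applies with an $\eta_0$ that does not depend on $A'$. Take $A'$ large and $\eta$ small. Then, with probability at least $\eta_0-o(1)$,
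$$\bar W\ge(z+\eta_0/2)\,p^{-1}\sum_i\sigma_i\ge\{1+\eta_0/(2z)\}\bar W^B.$$

For the positive statements with $\tau\ge\sqrt p$, use the family from Theorem 3.2(a). Fix $\eta$ and $q'$ first, and then take $A'$ large. As $M_i\to1$, it remains to control the units outside $B$.

If $\tau L/p\to0$, then $h_*=O(1)$ and (A9) suffices. Letting $\eta\to0$ slowly finishes this case.

If $\Lambda\le-\gamma L$, then $h_*$ may diverge, and we enlarge $B$ to $|x|\le\tau\log L$. Since $r\le p$, this case has $\tau\le p^{2-\gamma}$ and $r\ge p^{\gamma/2}\sqrt\tau$. Repeat the second case of Lemma A.4, with $a=\min_kv_k^0$. Now every $v_k^0$ is $p^{o(1)}/\tau$, and $\|v^0\|\asymp(\tau L)^{-1/2}$. Thus $p\|v^0\|\to\infty$, and the error bounds for the test still hold. Lemma A.3 still applies off $U$, because $f_0(x+t)/f_0(x)\to1$ uniformly on $B$. The counting argument gives
$$p\,P(Y\in U^{L+1})\le p^{1+o(1)}\Delta_0/a=p^{o(1)}\sqrt\tau=o(r).$$
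So the family from Theorem 3.2(a) is $r$-valid on the enlarged interval. The units outside it have expected proportion at most $e^{-c(\log L)^2}$ and half length at most $2\sqrt L$, so they are negligible. Again let $\eta\to0$ slowly.

Finally, suppose that $\tau<\sqrt p$, and put $M=\tau^2/(1+\tau^2)$. Use the cell count test from the last case of Lemma A.4, with $\ell=1/L$, on the range $|x|\le1+\tau M^{-1}\log L$. All these cells have $pv_k^0\ge p^{1/2-o(1)}$. So the test accepts with $P_0$-probability tending to one, and every $G$ either satisfies (i) or has all its cell ratios within $2\ell$ of one.

In the latter case, for $|x|\le\tau\log L$, apply Lemma A.3 at $x'=M_ix/M$ with $\theta^*=M_ix$, along subsequences on which $M$ and $\sigma_i$ converge. Since $x/\sigma_i^2-x'=(\sigma_i^{-2}-1)\theta^*$, the posterior given $X_i=x$ is the posterior given $Y=x'$, reweighted by (A6). It is therefore uniformly within $o(1)$ of $N(M_ix,M_i\sigma_i^2)$ in Kolmogorov distance.

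Report $M_iX_i\pm(z+\eta)\sqrt{M_i}\,\sigma_i$ if the test accepts and $|X_i|\le\tau\log L$. Otherwise report (4) at level $q'$. Validity follows as in Theorem 3.2(a), and the units with $|X_i|>\tau\log L$ are negligible as before. Letting $\eta\to0$ slowly completes the proof. ∎

## References

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica*, **90**, 2567–2602.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.*, **100**, 71–93.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, **89**, 1012–1016.

Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Ann. Math. Statist.*, **13**, 430–433.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes, **24**, 211–220.

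Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.*, **117**, 1149–1166.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, **6**, 47–69.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, **25**, 2547–2554.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, **54**, 4750–4755.

Woody, S., Padilla, O. H. M. and Scott, J. G. (2022). Optimal post-selection inference for sparse signals: a nonparametric empirical Bayes approach. *Biometrika*, **109**, 1–16.

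Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Xu, Z., Wang, R. and Ramdas, A. (2024). Post-selection inference for e-value based confidence intervals. arXiv:2203.12572.

Yekutieli, D. (2012). Adjusted Bayesian inference for selected parameters. *J. R. Statist. Soc.* B, **74**, 515–541.

Zhao, Z. and Hwang, J. T. G. (2010). Empirical Bayes FCR controlling confidence intervals. Manuscript of June 29, 2010.
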